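# Clean C-Mixup Labels Force a Monotone Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

C-Mixup reduces the label noise of mixup in regression by interpolating examples whose labels are close. The guarantees proved for it by Yao et al. assume that the target is a monotone function of one linear feature. This paper asks for which targets the noise can be removed at all. We study the *noise floor*, the smallest squared error with which any function fits the augmented data. For Gaussian inputs and an arbitrary Lipschitz target, we prove that the floor at the best bandwidth is polynomially equivalent to the total distance from the target's superlevel sets to half-spaces. As a consequence, a floor of $\varepsilon$ at any bandwidth places the target within squared error $O(1/\log(1/\varepsilon))$ of a monotone single-index model, and this rate is optimal. No constant depends on the dimension or the bandwidth. The conclusion extends to noisy labels, and fails for discontinuous targets and for vector labels.

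## 1 Introduction

Mixup [16] trains on convex combinations of pairs of examples. In regression, the combined label may have little to do with the combined input. C-Mixup, introduced by Yao et al. [15], addresses this by drawing the second example from a Gaussian kernel on the labels. Their in-distribution analysis assumes a single-index model with a monotone link. They leave weaker assumptions, and the relation of the method to manifold intrusion [8], for future work.

Close labels do not always help. For the target $f(x)=|x_1|$, two examples on opposite sides of $\{x_1=0\}$ can share a large label while their mixture has a small one. Such disagreement with $f$ does not by itself make the augmented data contradictory. In high dimension, mixtures typically have smaller norm than real inputs, so a flexible model could learn a separate function on them. One might therefore expect a small bandwidth, a large dimension and a large model to remove the noise for many targets. This raises the question: *for which targets can some function fit the labels that C-Mixup produces?*

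We answer it for Lipschitz targets with Gaussian inputs. *First*, we characterize the best achievable error, up to a power, by a geometric quantity of the target. *Second*, we deduce that the error can be driven to zero exactly for monotone single-index models, and we give a dimension-free stability bound. *Third*, we show that the rate in that bound cannot be improved. Thus the model adopted in [15] is the only one in which label matching can produce clean labels.

## 2 Preliminaries

**Data.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\varphi,\Phi$ be the standard normal density and distribution function. The target $f:\mathbb R^d\to\mathbb R$ is 1-Lipschitz. Under $\mathbb P$, the variables $X,X'\sim\gamma$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ are independent, and $Y=f(X)$, $Y'=f(X')$. Other covariances and Lipschitz constants reduce to this case by rescaling. The constants $c,C>0$ depend only on $\alpha$ and may change between lines.

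**C-Mixup.** For a bandwidth $\sigma>0$, put $K(r)=e^{-|r|^2/2\sigma^2}$ and $Z(y)=\mathbb E K(y-Y)$. The population form of the sampler of [15] is the law $\mathbb Q$ with

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{K(Y-Y')}{Z(Y)}.$$

The augmented example is $\tilde X=\lambda X+(1-\lambda)X'$, $\tilde Y=\lambda Y+(1-\lambda)Y'$.

**Single-index models.** A single-index model is a function $\psi(\theta^\top x)$ with $\|\theta\|=1$. It is monotone if $\psi$ is nondecreasing.

## 3 The Noise Floor of C-Mixup

Define

$$\mathcal L_\sigma(f)=\inf_g\ \mathbb E_{\mathbb Q}\big(g(\tilde X)-\tilde Y\big)^2,$$

where $g$ ranges over all Borel functions. This is the average variance of the mixed label given the mixed input. It bounds from below the population C-Mixup loss of every architecture.

We compare it with a quantity that does not involve mixing. Let $A_y=\{f>y\}$, and define

$$h(y)=\inf_{H}\gamma(A_y\triangle H),\qquad \mathcal H(f)=\int_{\mathbb R}h(y)\,dy,$$

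where $H$ ranges over half-spaces, including $\emptyset$ and $\mathbb R^d$. The half-space may depend on $y$.

## 4 Theoretical Analysis

### 4.1 The Floor Measures Distance to Half-Spaces

Our main result holds with no assumption on the label distribution (proof: Appendix A.1).

**Theorem 1.** *For every $d$, every $\sigma>0$ and every 1-Lipschitz $f$,*

$$c\,\mathcal H(f)^{C}\ \le\ \mathcal L_\sigma(f)\ \le\ C\big(\sigma^2+\mathcal H(f)^{1/2}\big).$$

The intuition for the lower bound is that there are two ways to give one mixed input different labels. Hold $\tilde X$ fixed and slide its parents in opposite directions. If the gradients at the parents are not parallel, their labels can be kept equal while the common value changes. Hence a low floor makes each $A_y$ nearly one-dimensional.

Next, suppose that $f$ has a bump along a line. For a suitable $\lambda$, a pair straddling the bump collides with a pair on one slope at a higher level. Hence $f$ is nearly monotone along lines, and the one-dimensional sets are nearly half-spaces.

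### 4.2 A Low Floor Forces a Monotone Single Index

The half-spaces at different levels must be nearly nested, which aligns their normals (proof: Appendix A.2).

**Theorem 2.** *Suppose that $\mathcal L_\sigma(f)\le\varepsilon\le1/2$ for some $\sigma>0$. Then there are a unit vector $\theta$ and a nondecreasing 1-Lipschitz $\psi$ such that*

$$\mathbb E\big(f(X)-\psi(\theta^\top X)\big)^2\le\frac{C}{\log(1/\varepsilon)}.$$

*Moreover, $\inf_\sigma\mathcal L_\sigma(f)=0$ if and only if $f$ is a monotone single-index model.*

### 4.3 The Logarithmic Rate Is Optimal

Level sets can fan out from a distant point that the data almost never reach (proof: Appendix A.3).

**Theorem 3.** *For every $d\ge2$ and $0<\varepsilon\le1/2$, there are a 1-Lipschitz $f$ and $\sigma>0$ with $\mathcal L_\sigma(f)\le\varepsilon$, such that every single-index model satisfies*

$$\mathbb E\big(f(X)-\psi(\theta^\top X)\big)^2\ge\frac{c}{\log(1/\varepsilon)}.$$

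## 5 Examples and Analysis of Assumptions

This section considers four questions. **Q1:** What does the bound give for familiar targets? **Q2:** Does it survive label noise? **Q3:** Can the regularity of $f$ be dropped? **Q4:** Does it extend to vector labels?

**I. Even targets.** Write $m(A)=\min\{\gamma(A),1-\gamma(A)\}$. If $A=-A$ and $H$ is a half-space, then $2m(H)=\gamma(H\triangle(-H))\le2\gamma(A\triangle H)$. Hence $m(A)\le m(H)+\gamma(A\triangle H)\le2\gamma(A\triangle H)$. Integrating over levels, every even $f$ satisfies

$$\mathcal L_\sigma(f)\ge c\,\big(\mathbb E|Y-\operatorname{median}(Y)|\big)^C.$$

In particular, the floors of $|x_1|$ and $\|x\|$ exceed a positive constant in every dimension and at every bandwidth.

**II. Noisy labels.** Let $Y=F(X,\xi)$, where $(X,\xi)$ is standard Gaussian, $F$ is 1-Lipschitz and $\xi$ is unobserved. Revealing the mixture of the $\xi$'s can only lower the floor. So a floor of $\varepsilon$ lets us apply Theorem 2 to $F$. After conditioning on $X$, the regression function $\mathbb E[Y\mid X]$ is within squared error $C/\log(1/\varepsilon)$ of a monotone single-index model.

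**III. Discontinuous targets.** The tree $f(x)=\mathbf 1\{x_1>0\}+2\cdot\mathbf 1\{x_2>0\}$ is not a single-index model, but its level sets are convex. Taking $g=f$, Lemma 1 below gives $\mathcal L_\sigma(f)\le9\,\mathbb Q(Y\ne Y')\le C\sigma^2$.

**IV. Vector labels.** One might expect $k$-dimensional labels to force a $k$-index model. This fails for $k=2$ because of the Hopf fibration of $\mathbb R^3$ by skew lines [14]. Put

$$q(x)=\frac{x_1+ix_2}{1+ix_3},\qquad f=\frac{q}{1+|q|}\in\mathbb C=\mathbb R^2.$$

We have $\|Dq\|\le1+|q|$, and the outer map has derivative of norm at most $1/(1+|q|)$. So $f$ is 1-Lipschitz. Its level sets are pairwise nonparallel lines, so it is not a function of two linear features.

By Lemma 1, the laws $\mathbb Q$ are tight as $\sigma\to0$, and every limit is supported on $\{Y=Y'\}$. The bounded continuous function $|f(\tilde X)-\tilde Y|^2$ vanishes there. Hence $\mathcal L_\sigma(f)\to0$.

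## 6 Related Work

**Label Noise in Mixup.** Guo et al. [8] identified manifold intrusion, and Chidambaram et al. [5] constructed datasets on which it makes mixup fail. The closest quantitative results are those of Liu et al. [10] and Bouniot et al. [4]. They bound from below the probability that the mixed class label of a given pair disagrees with the ground truth, in terms of how different its parents or their classes are. Those bounds give nothing for parents with the same label distribution. Theorem 1 applies at arbitrarily small bandwidth, allows every predictor, and has a converse. Pairs with close responses were used earlier, for dimension reduction, in contour regression [9].

**Gaussian Stability.** It is classical that a continuous function on $\mathbb R^d$ with convex level sets is a monotone function of a linear form. Theorem 2 is a sharp stability version under a weaker hypothesis, since $g$ need not equal $f$. Dimension-free recognition of half-spaces appears in property testing [11] and in the stability of Borell's inequality [3, 7, 12]. Those results use correlations of sets under a fixed Gaussian coupling. Our hypothesis controls only pairs with nearly equal labels, an event whose probability can be arbitrarily small.

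**Tools.** Detecting low-dimensional structure through the rank of smoothed gradients is an idea of De, Mossel and Neeman [6]. The integration by parts in Lemma 3 uses the divergence structure of Jacobians, familiar from nonlinear elasticity [1].

## 7 Conclusion

For Lipschitz targets with Gaussian inputs, label matching can remove the noise of mixup only in monotone single-index models, and we determined the optimal stability rate. These results concern the population of augmented examples. They do not say that C-Mixup increases test error, since noisy augmentation can still regularize.

The exponent in the lower bound of Theorem 1 is large, and we have not optimized it. Its best value, non-Gaussian inputs and a classification for vector labels remain open.

## Appendix A: Detailed Proofs

Subtract a constant so that $Y$ has median zero. Write $\phi_y=\mathbf 1_{A_y}$ and $\beta_y=\Phi^{-1}(\mathbb P(Y\le y))\in[-\infty,\infty]$. For a unit vector $v$, let $\Pi_v$ be conditional expectation given $v^\top X$. Function norms refer to $\gamma$, and $|G|$ is the Lebesgue measure of a set $G$. We use four standard facts [2, 13].

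**(F1) Isoperimetry.** For $r\ge0$, we have $\beta_{y+r}\ge\beta_y+r$. Thus $\beta_y\ge y$ for $y\ge0$, and $\beta_y\le y$ for $y<0$. In particular, $h(y)\le m(A_y)\le e^{-y^2/2}$.

**(F2) Hypercontractivity.** If $X,S$ are jointly Gaussian, each with law $\gamma$, with cross-covariance $aI$ and $0\le a\le0.9$, then $\mathbb P(X\in A,S\in B)\le(\gamma(A)\gamma(B))^{10/19}$.

**(F3) Smoothing.** The Ornstein–Uhlenbeck operator $P_t$ multiplies the degree-$k$ Hermite component by $e^{-kt}$. It satisfies

$$\|\nabla P_t\phi\|_2\le t^{-1/2}\|\phi\|_2,\quad \|\nabla^2P_t\phi\|_2\le t^{-1}\|\phi\|_2,\quad \|\nabla P_t\phi\|_\infty\le t^{-1/2}\|\phi\|_\infty,$$

where the Hessian carries the Frobenius norm. The Poincaré inequality on $v^\perp$ gives $\|\phi-\Pi_v\phi\|_2^2\le\mathbb E\|\nabla\phi\|^2-\mathbb E(v^\top\nabla\phi)^2$.

**(F4) Divergence.** The adjoint of $\partial_j$ is $\partial_j^*=x_j-\partial_j$. For a smooth vector field $V$, we have $\mathbb E(\sum_j\partial_j^*V_j)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2$.

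### A.1 Proof of Theorem 1

We must show that $c\mathcal H^C\le\mathcal L_\sigma\le C(\sigma^2+\mathcal H^{1/2})$. We first state four lemmas, which are proved in Appendix A.4.

**Lemma 1.** *Let $f$ be any Borel function with values in $\mathbb R$ or $\mathbb R^2$. Under $\mathbb Q$, we have $X\sim\gamma$, the law of $X'$ has density at most $C$ with respect to $\gamma$, and $\mathbb E_{\mathbb Q}|Y-Y'|^2\le C\sigma^2$.*

In the next three lemmas, $\mathcal L_\sigma(f)<\delta^6$, and $\delta>0$ is smaller than a constant depending only on $\alpha$.

**Lemma 2.** *There are $\tau\in(0,\delta^2]$, a Borel function $g$ and a closed set $G\subseteq\mathbb R$ with $|G^c|\le\delta$, such that the event*

$$\mathcal E=\big\{\operatorname{dist}(Y,G)\le\tau,\ |Y-Y'|\le\tau,\ |Y-g(\tilde X)|>\delta\big\}$$

*has $\mathbb P(\mathcal E)\le\delta\tau$.*

**Lemma 3.** *Let $e(y)=\min_{\|v\|=1}\|\phi_y-\Pi_v\phi_y\|_2^2$. Then $\int e(y)\,dy\le C\delta^{c}$.*

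**Lemma 4.** *Let $\eta=\delta^{1/(17+7\alpha)}$ and $R=\sqrt{2\log(1/\eta)}$. Fix a unit vector $v$, and let $W$ be the projection of $X$ onto $v^\perp$. With probability at least $3/4$, the function $f_W(t)=f(W+tv)$ is uniformly within $6\eta$ of a nondecreasing or nonincreasing function on $[-R,R]$.*

**Step 1: the lower bound.** Suppose that $\mathcal L_\sigma(f)<\delta^6$ with $\delta$ small. Fix $y$, and let $v$ attain $e(y)$. Write $\Pi_v\phi_y=p(v^\top x)$ and $E=\{p>1/2\}$. Then

$$\mathbb P\big(\phi_y(X)\ne\mathbf 1_E(v^\top X)\big)=\mathbb E\min(p,1-p)\le2\,\mathbb E\,p(1-p)=2e(y).$$

Let $\pi(y)=\mathbb P(|Y-y|\le6\eta)$. Consider the event that $\phi_y(X)\ne\mathbf 1_E(v^\top X)$ or $|Y-y|\le6\eta$. By Markov's inequality, its conditional probability given $W$ is at most $4e(y)+2\pi(y)$ with probability at least $1/2$. Choose a value of $W$ for which this bound and the conclusion of Lemma 4 both hold.

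Extend the monotone approximation by constants outside $[-R,R]$. The set where it exceeds $y$ is a half-line, possibly empty or all of $\mathbb R$. It differs from $E$ in Gaussian measure at most $4e(y)+2\pi(y)+2\eta$. Therefore

$$h(y)\le6e(y)+2\pi(y)+2\eta.$$

Integrate over $|y|\le R$, using Lemma 3 and $\int\pi=12\eta$, and use (F1) for $|y|>R$. This gives $\mathcal H(f)\le C\delta^c$. Since $\mathcal H(f)\le\sqrt{2\pi}$ always holds, the lower bound follows.

**Step 2: the upper bound.** Any half-space $H$ can be replaced by a parallel one of measure $\gamma(A_y)$, which changes it by measure at most $\gamma(A_y\triangle H)$. Minimizing over the sphere and taking a measurable selection, we obtain unit vectors $\theta_y$ with

$$H_y=\{x:\theta_y^\top x>\beta_y\},\qquad\gamma(A_y\triangle H_y)\le2h(y).\tag{1}$$

Let $\rho(x)=\int|\mathbf 1_{H_y}(x)-\phi_y(x)|\,dy$. The Minkowski and Hölder inequalities, with (F1), give

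$$\|\rho\|_2\le\int\sqrt{2h}\le\sqrt2\Big(\int h\Big)^{1/4}\Big(\int h^{1/3}\Big)^{3/4}\le C\,\mathcal H(f)^{1/4}.\tag{2}$$

Define $g(x)=\int(\mathbf 1_{H_y}(x)-\mathbf 1\{y<0\})\,dy$ where the integral converges absolutely, and $g(x)=0$ elsewhere. The same formula with $A_y$ in place of $H_y$ gives $f$. Both $H_y$ and its complement are convex, so

$$|\mathbf 1_{H_y}(\tilde X)-\mathbf 1_{H_y}(X)|\le|\mathbf 1_{H_y}(X')-\mathbf 1_{H_y}(X)|.$$

Integrating in $y$ shows that, almost surely, the integral defining $g(\tilde X)$ converges and

$$|g(\tilde X)-\tilde Y|\le2\rho(X)+\rho(X')+2|Y-Y'|.$$

Lemma 1 and (2) complete the proof. ∎

### A.2 Proof of Theorem 2

We seek a monotone single-index model within squared error $C/\log(1/\varepsilon)$. Define

$$\psi(t)=\int\big(\mathbf 1\{t>\beta_y\}-\mathbf 1\{y<0\}\big)\,dy.$$

By (F1), $\psi$ is finite, nondecreasing and 1-Lipschitz, with $\psi(0)=0$. Both $f$ and $\psi(\theta^\top x)$ have $L^2$ norm at most $C$, so we may assume that $\varepsilon$ is small. Theorem 1 gives $\mathcal H(f)\le\kappa^2$ with $\kappa=C\varepsilon^c$.

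Use the half-spaces (1), and let $\mathcal G=\{y:|\beta_y|<\infty,\ h(y)\le\kappa\}$. Note that $|\{h>\kappa\}|\le\kappa$.

**Step 1: aligning the normals.** Choose $y_*\in\mathcal G$ with $|\beta_{y_*}|\le1+\inf_{\mathcal G}|\beta_y|$, and set $\theta=\theta_{y_*}$. If $\mathcal G$ is empty, take any $\theta$.

Let $y\in\mathcal G$, and suppose that $\zeta=\|\theta_y-\theta\|>0$. The sets $A_y$ and $A_{y_*}$ are nested. So one of $H_y\setminus H_{y_*}$ and $H_{y_*}\setminus H_y$ has measure at most $4\kappa$.

The variables $N_\pm=(\theta_y\pm\theta)^\top X/2$ are independent, with standard deviations at most $1$ and exactly $\zeta/2$, respectively. The event $\{|N_+|\le1,\ N_->|\beta_y|+2\}$ lies in the first set difference, and its reflection lies in the second. Since $1-\Phi(z)\ge ce^{-z^2}$ for $z\ge0$, we obtain $4\kappa\ge c\exp(-4(|\beta_y|+2)^2/\zeta^2)$. Thus

$$\|\theta_y-\theta\|^2\le\frac{C(1+\beta_y^2)}{\log(1/\kappa)}\qquad(y\in\mathcal G).\tag{3}$$

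**Step 2: summing over levels.** Put $D_y=H_y\triangle\{\theta^\top x>\beta_y\}$, which is empty when $\beta_y$ is infinite. Then

$$|f(x)-\psi(\theta^\top x)|\le\rho(x)+\kappa+N(x),\qquad N(x)=\int_{\mathcal G}\mathbf 1_{D_y}(x)\,dy.$$

Let $\xi_y=(\theta_y-\theta)^\top x$. On $D_y$ we have $|\theta^\top x-\beta_y|\le|\xi_y|$. If $x\in D_y\cap D_z$ and $|\xi_z|\le|\xi_y|$, then (F1) gives $|y-z|\le|\beta_y-\beta_z|\le2|\xi_y|$. Splitting the double integral for $N^2$ according to which of $|\xi_y|,|\xi_z|$ is larger yields

$$N^2\le8\int_{\mathcal G}\mathbf 1_{D_y}|\xi_y|\,dy.$$

The inner expectation can be computed exactly:

$$\mathbb E\big[\mathbf 1_{D_y}|\xi_y|\big]=(\theta_y-\theta)^\top\mathbb E\big[X\big(\mathbf 1_{H_y}(X)-\mathbf 1\{\theta^\top X>\beta_y\}\big)\big]=\varphi(\beta_y)\|\theta_y-\theta\|^2.$$

Since $|\beta_y|\ge|y|$, we have $\varphi(\beta_y)(1+\beta_y^2)\le Ce^{-y^2/4}$. So (3) gives $\mathbb EN^2\le C/\log(1/\kappa)$. Together with (2), this proves the bound.

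**Step 3: the exact characterization.** The link $\psi$ does not depend on $\varepsilon$. If $\inf_\sigma\mathcal L_\sigma(f)=0$, compactness of the sphere gives $f=\psi(\theta^\top x)$ almost everywhere, and hence everywhere by continuity. Conversely, a monotone single-index model has $\mathcal H(f)=0$, so Theorem 1 gives $\mathcal L_\sigma(f)\le C\sigma^2$. ∎

### A.3 Proof of Theorem 3

For $R\ge2$, let $\bar x_2$ be $x_2$ clipped to $[-R/2,R/2]$, and set

$$q=\frac{x_1}{1+\bar x_2/R},\qquad f(x)=\tfrac13\arctan q.$$

Then $|\partial_1f|\le2/3$ and $|\partial_2f|\le1/(3R)$, so $f$ is 1-Lipschitz.

**Step 1: the floor.** Within the strip $|x_2|\le R/2$, all sublevel and superlevel sets are convex. If both parents lie in the strip, $f(\tilde X)$ therefore lies between $Y$ and $Y'$. Taking $g=f$, which is bounded, Lemma 1 gives $\mathcal L_\sigma(f)\le C\sigma^2+Ce^{-R^2/8}$.

**Step 2: the distance.** Consider the quadratic form

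$$\Delta(\phi)=\mathbb E[\phi X_1]\,\mathbb E[\phi X_1X_2]-\mathbb E[\phi X_2]\,\mathbb E[\phi(X_1^2-1)].$$

For a square-integrable single-index model $\phi$, the vector $\mathbb E[\phi X]$ is a multiple of $\theta$, and $\mathbb E[\phi(XX^\top-I)]$ is a multiple of $\theta\theta^\top$. Hence $\Delta(\phi)=0$.

For $f$, we have $\mathbb E[fX_2]=0$ and $\mathbb E[fX_1]\ge c$. Moreover,

$$\mathbb E[fX_1X_2]=\mathbb E[X_1\partial_2f]=-\frac1{3R}\,\mathbb E\Big[\frac{q^2}{1+q^2};\ |X_2|<\frac R2\Big]\le-\frac cR.$$

Thus $c/R\le|\Delta(f)-\Delta(\phi)|\le C\|f-\phi\|_2(\|f\|_2+\|\phi\|_2)$. Since $\|f\|_2\le1$, this forces $\|f-\phi\|_2\ge c/R$. Take $R^2=C\log(1/\varepsilon)$ with $C$ large, and $\sigma^2=c\varepsilon$ with $c$ small. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma 1.** The definition of $Z$ gives $X\sim\gamma$. Partition the label space into intervals or squares $I_j$ of side $\sigma$. On $I_j$ we have $Z\ge e^{-1}\mathbb P(Y\in I_j)$. Hence, for every $y'$ and $k\in\{0,2\}$,

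$$\mathbb E\,\frac{|Y-y'|^kK(Y-y')}{Z(Y)}\le e\sum_j\sup_{y\in I_j}|y-y'|^kK(y-y')\le C\sigma^k.$$

The two values of $k$ give the remaining claims. ∎

**Proof of Lemma 2.** Choose $g$ with loss below $\delta^6$. Put

$$\tau=\min(\sigma,\delta^2),\qquad Z^*(y)=\sup_{|z-y|\le\sigma}Z(z),\qquad G=\{Z^*\le\tau/\delta^2\}.$$

If $\sigma\ge\delta^2$, then $G=\mathbb R$. Otherwise, $\int Z^*\le(2+\sqrt{2\pi})\sigma$ gives $|G^c|\le5\delta^2\le\delta$.

On $\mathcal E$, we have $d\mathbb Q/d\mathbb P\ge e^{-1/2}\delta^2/\tau$ and $|g(\tilde X)-\tilde Y|\ge\delta/2$. Thus $\mathbb P(\mathcal E)\le7\delta^2\tau\le\delta\tau$. ∎

**Proof of Lemma 3.** Fix $\lambda\in[1/3,2/3]$ with $\mathbb P(\mathcal E\mid\lambda)\le C\delta\tau$, and condition on it throughout. Let $(a,b)$ be the unit vector proportional to $(\lambda,1-\lambda)$, so that $a\le0.9$ and $ab\ge2/5$. The vectors

$$S=aX+bX',\qquad U=bX-aX'$$

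are independent and standard Gaussian, with $X=aS+bU$ and $X'=bS-aU$. The prediction $T=g(\tilde X)$ is a function of $S$.

*Step 1: an unmatched label is rarely close to the prediction.* Partition $\mathbb R$ into half-open cells $I_j$ of length $\delta$. Put $p_j=\mathbb P(Y\in I_j)$ and $p_j'=\mathbb P(T\in I_{j-1}\cup I_j\cup I_{j+1})$. Remove from $G$ all cells with $p_j>\sqrt\delta$, and call the remainder $G_1$. Then $|G_1^c|\le2\sqrt\delta$. By (F2) and Hölder's inequality,

$$\mathbb P(Y\in G_1,\ |Y-T|\le\delta)\le\sum_{p_j\le\sqrt\delta}(p_jp_j')^{10/19}\le\delta^{1/38}\sum_jp_j^{9/19}(p'_j)^{10/19}\le3\delta^{1/38}.\tag{4}$$

*Step 2: a Jacobian estimate.* Set $\ell=\delta^{1/100}$ and $t=\ell^{1/12}$. Call $z$ regular if $\mathbb P(|Y-z|\le2\ell)\le\sqrt\ell$. By Markov's inequality, the irregular values have measure at most $4\sqrt\ell$. Fix a regular $z$, and define

$$J=G_1\cap[z-\ell,z+\ell],\qquad V=\nabla P_{2t}\phi_z,\qquad\Omega=V(X)V(X')^\top-V(X')V(X)^\top.$$

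Note that $|J|\ge\ell$. With $k=\frac1{2\tau}\mathbf 1_{[-\tau,\tau]}$, consider

$$\mathcal I=\mathbb E\big[k(Y-Y')\,\mathbf 1_J(Y)\,\nabla f(X)^\top\Omega\,\nabla f(X')\big].$$

By (F3), $\|\Omega\|_F\le2/t$. The part of $\mathcal I$ with $|Y-T|>\delta$ is supported on $\mathcal E$, so its absolute value is at most $C\delta/t$.

For the other part, hold $S$ fixed and introduce the following Lipschitz functions of $U$:

$$\omega=\int_0^{Y-Y'}k(r)\,dr,\qquad\chi=\int_0^Y\mathbf 1_J(r)\,\mathbf 1\{|r-T|\le\delta\}\,dr.$$

We have $|\omega|\le1/2$. The gradient of a Lipschitz function vanishes almost everywhere on the preimage of a null set, so the chain rule applies and gives

$$\nabla_U\omega=k(Y-Y')\big(b\nabla f(X)+a\nabla f(X')\big),\qquad\nabla_U\chi=b\,\mathbf 1\{Y\in J,\ |Y-T|\le\delta\}\,\nabla f(X).$$

Since $\Omega$ is antisymmetric, the part of $\mathcal I$ with $|Y-T|\le\delta$ equals $(ab)^{-1}\mathbb E[\nabla_U\chi^\top\Omega\,\nabla_U\omega]$. Integration by parts in $U$ gives

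$$\mathbb E[\nabla_U\chi^\top\Omega\,\nabla_U\omega]=\mathbb E\Big[\omega\sum_i\partial_i\chi\sum_j\partial_j^*\Omega_{ij}\Big].$$

For smooth $\chi$, this holds because $\sum_{i,j}\Omega_{ij}\partial_i\partial_j\chi=0$. The Lipschitz case follows by mollification.

By (F3), $\mathbb E\|\nabla_U\Omega\|_F^2\le Ct^{-3}$. So (F4) bounds the $L^2$ norm of the vector $(\sum_j\partial_j^*\Omega_{ij})_i$ by $Ct^{-3/2}$. Cauchy–Schwarz and (4) now give

$$|\mathcal I|\le C\delta^{1/76}t^{-3/2}\le C\ell^{5/4}t^{-2}.\tag{5}$$

*Step 3: the estimate detects rank.* Define matrices $M_y$ by $(M_y)_{ij}=\mathbb E[\phi_y\,\partial_j^*V_i]$. The operator $\partial_j^*\partial_i$ preserves Hermite degree and hence commutes with $P_t$. Therefore

$$M_y=\mathbb E\big[\nabla P_t\phi_z\,(\nabla P_t\phi_y)^\top\big].$$

In particular, $M_z$ is positive semidefinite. In nuclear norm, (F3) and the regularity of $z$ give

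$$\|M_y\|_*\le1/t,\qquad\|M_y-M_z\|_*\le\ell^{1/4}/t\quad\text{for }|y-z|\le2\ell.\tag{6}$$

Let $w$ be a bounded Borel function with compact support. The function $\int w(y)\phi_y\,dy$ is Lipschitz with gradient $w(f)\nabla f$. Integration by parts gives

$$\mathbb E\big[w(Y)\,V(X)\nabla f(X)^\top\big]=\int w(y)M_y\,dy.\tag{7}$$

Put $\mathcal B(M,N)=\operatorname{tr}M\operatorname{tr}N-\operatorname{tr}(MN)$, so that $|\mathcal B(M,N)|\le2\|M\|_*\|N\|_*$. Expanding $\Omega$ shows that

$$\nabla f(X)^\top\Omega\,\nabla f(X')=\mathcal B\big(V(X)\nabla f(X)^\top,\ V(X')\nabla f(X')^\top\big).$$

Applying (7) in $X'$ and then in $X$, we obtain

$$\mathcal I=\int_J\int k(y-y')\,\mathcal B(M_y,M_{y'})\,dy'\,dy.$$

By (6), this differs from $|J|\,\mathcal B(M_z,M_z)$ by at most $4|J|\ell^{1/4}t^{-2}$. Hence (5) yields $\mathcal B(M_z,M_z)\le C\ell^{1/4}t^{-2}=Ct$.

Let $v$ be a top unit eigenvector of $M_z$, with eigenvalue $\mu$. Then

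$$\mathcal B(M_z,M_z)\ge\operatorname{tr}M_z\,(\operatorname{tr}M_z-\mu)\ge(\operatorname{tr}M_z-\mu)^2.$$

The Poincaré inequality in (F3) gives $\|P_t\phi_z-\Pi_vP_t\phi_z\|_2^2\le C\sqrt t$. Consequently, every regular $z$ satisfies

$$e(z)\le2\|\phi_z-P_t\phi_z\|_2^2+C\sqrt t.\tag{8}$$

*Step 4: removing the smoothing.* Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,X'$. The Hermite expansion gives $\mathbb E(f(X)-f(X_t))^2\le2t\,\mathbb E\|\nabla f\|^2\le2t$. By Jensen's inequality,

$$\int\|\phi_z-P_t\phi_z\|_2^2\,dz\le\int\mathbb E|\phi_z(X)-\phi_z(X_t)|\,dz=\mathbb E|f(X)-f(X_t)|\le\sqrt{2t}.$$

Integrate (8) over the regular $z$ with $|z|\le t^{-1/4}$. For all other $z$, use $e(z)\le m(A_z)\le e^{-z^2/2}$. The result is $\int e\le Ct^{1/4}$. ∎

**Proof of Lemma 4.** For $y_0\in\mathbb R$, let $\mathcal U$ be the set of $w\in v^\perp$ for which there are $t_1<t_2<t_3$ in $[-R,R]$ with

$$f_w(t_1),\ f_w(t_3)\le y_0,\qquad f_w(t_2)\ge y_0+2\eta.$$

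Steps 1–3 show that $\mathbb P(W\in\mathcal U)\le C\eta^3$. Fix $w,w'\in\mathcal U$, and choose such a middle point for each, which we call its peak.

*Step 1: parametrizing the slopes.* Let $I=[y_0,y_0+\eta]$. For $y\in I$, let $l(y)$ and $r(y)$ be the nearest points to the left and right of the peak of $f_w$ at which $f_w=y$. Let $q(y)$ be the nearest point to the right of the peak of $f_{w'}$ at which $f_{w'}=y$.

The function $l$ is increasing, and $r,q$ are decreasing. The Lipschitz property gives, for $y,z\in I$,

$$|q(y)-q(z)|\ge|y-z|,\qquad2\eta\le r(z)-l(y)\le2R.$$

The increasing function $l-r-q$ has total variation at most $6R$. Apply the weak-type Hardy–Littlewood maximal inequality to its Stieltjes measure. Outside a set of $y$ of measure at most $CR\eta^2$, we obtain

$$|l(y)-l(z)|+|r(y)-r(z)|+|q(y)-q(z)|\le\eta^{-2}|y-z|\quad\text{for all }z\in I.\tag{9}$$

So there is a Borel set $\Gamma\subseteq I\cap G$ on which (9) holds, with $|I\setminus\Gamma|\le\eta/10$. The set

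$$D=\{(y,z)\in\Gamma^2:\eta^6\le z-y\le2\eta^6\}$$

has area at least $\eta^7/2$.

*Step 2: producing collisions.* For $(y,z)\in D$, define $(\lambda,s)$ by

$$\lambda l(y)+(1-\lambda)q(y)=s=\lambda r(z)+(1-\lambda)q(z).\tag{10}$$

Then

$$\frac{\lambda}{1-\lambda}=\frac{q(y)-q(z)}{r(z)-l(y)}\in\Big[\frac{\eta^6}{2R},\ \eta^3\Big],$$

so $\eta^7\le\lambda\le\eta^3$. By (9), the map $(y,z)\mapsto(\lambda,s)$ is Lipschitz on $D$, and its image $D'$ is measurable.

If $(\bar y,\bar z)$ maps to $(\bar\lambda,\bar s)$, subtracting the left equations in (10) gives

$$|s-\bar s|+2R|\lambda-\bar\lambda|\ge(1-\lambda-\lambda\eta^{-2})|y-\bar y|\ge\tfrac12|y-\bar y|.$$

The right equations give the same bound for $|z-\bar z|$. Thus the map is injective with a $CR$-Lipschitz inverse. It follows that $D'$ has area at least $c\eta^7/R^2\ge\eta^8$.

*Step 3: the probability of a collision.* Condition on the projections of $X,X'$ onto $v^\perp$ being $w,w'$. Write $(t,t')=(v^\top X,v^\top X')$. For fixed $\lambda$, use the coordinates $s=\lambda t+(1-\lambda)t'$ and $u=t-t'$, whose Jacobian has absolute value one. The prediction $g(\tilde X)$ does not depend on $u$, while $Y$ and $Y-Y'$ are 1-Lipschitz in $u$.

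Let $(\lambda,s)\in D'$. By (10), one value of $u$ gives $Y=Y'=y$, and another gives $Y=Y'=z$. At least one of $y,z\in G$ is at distance $\eta^6/2$ or more from the prediction. Since $\eta^6/2-\tau>\delta$, every $u$ within $\tau$ of the corresponding value belongs to $\mathcal E$.

At these points $|t|,|t'|\le R+1$, so the Gaussian density is at least $e^{-(R+1)^2}/(2\pi)\ge\eta^3$. The Beta density is at least $c\eta^{7\alpha}$. Therefore

$$\mathbb P(\mathcal E\mid w,w')\ge c\,\tau\,\eta^{11+7\alpha}.$$

The two projections are independent, so Lemma 2 gives $\mathbb P(W\in\mathcal U)^2\le C\delta\eta^{-11-7\alpha}=C\eta^6$, as claimed.

*Step 4: from no bumps to monotonicity.* By (F1), $|f(W)|\le|Y|+|v^\top X|\le2R$ with probability at least $1-4\eta$. In that case $|f_W|\le3R$ on $[-R,R]$. Take a union bound over $y_0\in\eta\mathbb Z\cap[-4R,4R]$. Repeat the argument with $(-f,-g,-G)$, which defines the same event $\mathcal E$. With probability at least $1-C\eta\ge3/4$, every triple $t_1\le t_2\le t_3$ in $[-R,R]$ then satisfies

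$$\min\{f_W(t_1),f_W(t_3)\}-3\eta<f_W(t_2)<\max\{f_W(t_1),f_W(t_3)\}+3\eta.\tag{11}$$

After reflecting the line if necessary, assume that $f_W(-R)\le f_W(R)$. Suppose that $t<t'$ and $f_W(t)\ge f_W(t')+6\eta$. Applying (11) to $(-R,t,t')$ and to $(t,t',R)$ gives

$$f_W(-R)>f_W(t)-3\eta\ge f_W(t')+3\eta>f_W(R),$$

a contradiction. Hence $f_W$ is within $6\eta$ of its running maximum on $[-R,R]$. ∎
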